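# Density Level Set Estimation in Small Memory via Almost Linear Time Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much memory is needed to find the connected components of a λ-density level set. Esfandiari, Mirrokni and Zhong (AAAI'21) reach the near-optimal rate from $n$ samples in $\tilde O(n)$ time, using a version of DBSCAN that keeps its hash tables in memory. For very large datasets these tables may not fit. We consider algorithms that read the sample in $P$ sequential passes, keep $S$ bits, and write to a write-only output. For β-Hölder densities ($\beta\le1$) on the unit cube in fixed dimension $D$, we show that the optimal worst-case trade-off at the near-optimal rate is
$$P\cdot S=n^{D/(2\beta+D)\pm o(1)},$$
for every $S$ between a subpolynomial threshold and $n^{D/(2\beta+D)}$.

The main tool is a result about general graphs. Given read-only adjacency arrays of total size $N$, a randomized algorithm finds the connected components of an undirected graph in time $N^{1+o(1)}$ and space $N^{o(1)}$ simultaneously. For sparse graphs, the best earlier bound we know of has a time–space product of $\tilde O(N^2)$, even for $s$–$t$ connectivity.

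## Introduction

Density-based clustering defines the clusters of a distribution as the connected components of a level set $\{f\ge\lambda\}$ of its density. The best known method of this kind is DBSCAN (Ester et al. 1996). Jiang (2017) proved that, under a regularity condition with exponent $\beta$, it estimates these components at the near-optimal Hausdorff rate $\tilde O(n^{-1/(2\beta+D)})$. Jang and Jiang (2019) reduced its running time by subsampling. Esfandiari, Mirrokni, and Zhong (2021) replaced balls by the buckets of a grid hash and obtained the same rate in $\tilde O(n)$ time.

The remaining obstacle to scale is memory. At this rate the grid has $N\approx n^{D/(2\beta+D)}$ buckets. With $S$ bits we can count about $S$ buckets per pass, so about $N/S$ passes reveal which buckets are dense. It is much less clear how to *connect* them when almost all of them have been forgotten.

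A sweep through the grid (Hoshen and Kopelman 1976) works if a whole cross-section of $N^{1-1/D}$ buckets fits in memory. In the plane one can follow boundaries instead (Blum and Kozen 1978). Otherwise the standard tool is the random walk, which needs $k^2$ steps to cross a filament of $k$ buckets. We show that this quadratic loss is unnecessary.

**Our results.** Fix $D$ and $\beta\in(0,1]$, and consider β-Hölder densities on $[0,1]^D$. Let $\gamma$ be the accuracy in the density level (Definition 2), and let $N=\Theta(\gamma^{-D/\beta})$.

1. **Upper bound (Theorem 14).** With $\tilde O(N/\gamma^2)$ samples and $S$ bits, where $N^{o(1)}\le S\le N$, we output all clusters in $N^{1+o(1)}/S$ passes. Under an additional regularity condition, the Hausdorff error is $\tilde O(n^{-1/(2\beta+D)})$ (Corollary 15).
2. **Lower bound (Theorem 16).** At level $\lambda=1$, merely counting the clusters requires $n=\Omega(N/\gamma^2)$ and $nP(S+\log n)=\tilde\Omega(N^2/\gamma^2)$. So our algorithm is nearly optimal both in its sample size and in the total number $nP$ of points read.
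3. **Connectivity (Theorem 13).** For any undirected graph given by read-only adjacency arrays of total size $N$, a randomized algorithm writes out the connected components in time $N\Lambda$ and space $\Lambda$, where
$$\Lambda=2^{O((\log N)^{2/3}\log\log N)}.$$
Its queries can be made in parallel, which gives the first result.

The results are asymptotic, and we have not optimized the subpolynomial factors.

**Our techniques.** We interpolate between a random walk and breadth-first search (BFS). With probability about $1/k$, a walker lists its $k$ nearest vertices and proposes to jump to one of them. It jumps only if the two vertices are *mutual* $k$-nearest neighbors. The resulting chain is symmetric and cheap on average.

The key lemma shows that mutual pairs bring every vertex of a large component within $b^{o(1)}$ hops of a random set of density $1/b$. Watching the chain on this set gives an instance that is $b^{1-o(1)}$ times smaller and whose steps are $b^{1+o(1)}$ times more expensive. Size times cost is almost unchanged, so we can recurse.

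### Related Work

Undirected $s$–$t$ connectivity can be decided in linear time and space by BFS, or in logarithmic space and polynomial time (Aleliunas et al. 1979; Reingold 2008). Broder et al. (1994) combined random walks with stored landmarks to interpolate between these extremes. Feige (1997) and Kosowski (2013) improved their trade-off, the latter to time $\tilde O(|V|^2/S+|E|)$ in space $S$. Apers et al. (2023) removed the trade-off for quantum algorithms. Crouch et al. (2016) used random walks to trade samples for memory in streams of random edges.

Several of our ingredients come from earlier work. Recursive shrinking onto representatives appears in (Nisan, Szemerédi, and Wigderson 1992; Barnes and Ruzzo 1997), with polynomial or larger overhead in time. Our analysis uses a sampling hierarchy of the kind found in emulators (Thorup and Zwick 2006; Andoni, Stein, and Zhong 2020). Rank-based random links appear in (Liben-Nowell et al. 2005), and Durfee et al. (2019) sample Schur complements by random walks. What we add is that mutual links suffice. They can be generated from either endpoint at small average cost, which makes the recursion almost lossless.

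Using two levels to remove false clusters is standard (Chaudhuri et al. 2014; Bobrowski, Mukherjee, and Taylor 2017). Our lower bound adapts the information arguments of Braverman et al. (2016) and Dagan and Shamir (2018). See Garg et al. (2026) for recent memory lower bounds for planted structures.

## Preliminaries

The sample $X$ consists of $n$ independent points from a density $f$. We write $L_f(\lambda)=\{x\in[0,1]^D: f(x)\ge\lambda\}$. Logarithms are in base 2, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors.

**Assumption 1.** The density $f$ is supported on $[0,1]^D$ and satisfies $|f(x)-f(y)|\le C_0\|x-y\|_2^\beta$ there. The quantities $D$, $C_0>0$ and $\beta\in(0,1]$ are constants.

**Definition 2.** A *γ-accurate clustering* at level $\lambda$ is a family of disjoint connected sets $\hat C_1,\dots,\hat C_K\subseteq L_f(\lambda-\gamma)$ such that:

1. every component of $L_f(\lambda)$ that meets $L_f(\lambda+\gamma)$ is contained in some $\hat C_i$;
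2. every $\hat C_i$ contains a component of $L_f(\lambda)$.

In particular, $K$ is at most the number of components of $L_f(\lambda)$. It is at least the number of components of $L_f(\lambda-\gamma)$ that meet $L_f(\lambda+\gamma)$.

**Access to graphs.** Each vertex $v$ of a simple undirected graph has a list of known length $d(v)\ge1$. The list contains every neighbor once, and its other entries equal $v$. The *size* of the graph is $N=\sum_v d(v)$. Vertices have distinct keys of $O(\log N)$ bits, and the *label* of a component is its smallest key.

A *query* $(v,i)$ returns the $i$-th entry of the list and the key of $v$. A *round of width $w$* is a batch of at most $w$ queries. Time is measured on a word RAM with random bits.

**Markov chains.** A *network* is a symmetric stochastic matrix $W$ on a finite set of states. Its *classes* are the connected components of its positive entries. We write
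$$W(A,B)=\sum_{u\in A,v\in B}W(u,v),\qquad \mathcal E_W(g)=\sum_{\{u,v\}}W(u,v)(g(u)-g(v))^2 .$$
For disjoint nonempty sets $A,B$, the *conductance* $\mathrm{cond}_W(A,B)$ is the minimum of $\mathcal E_W(g)$ over all $g$ equal to 1 on $A$ and 0 on $B$. It is symmetric in $A,B$ and nondecreasing in each.

**Fact 3** (Dirichlet principle; Lyons and Peres 2016, Chapter 2). $\mathrm{cond}_W(A,B)$ is the sum over $u\in A$ of the probability that the chain started at $u$ makes its first visit to $A\cup B$ after time 0 in $B$.

**Fact 4** (Karger and Stein 1996). In a connected weighted graph on at most $N$ vertices, for every integer $t\ge1$, at most $N^{2t}$ cuts have weight at most $t$ times the minimum.

**Fact 5.** Let $U$ be a random set whose membership indicators are $\ell$-wise independent with mean $1/b$.

1. A fixed set of $\ell b$ elements misses $U$ with probability at most $e^{-\lfloor\ell/3\rfloor}$ (Schmidt, Siegel, and Srinivasan 1995).
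2. For $\mu\ge1$, a fixed set of at most $\mu b$ elements has more than $\ell\mu$ elements in $U$ with probability at most $(e/\ell)^\ell$.

The second part is Markov's inequality for the number of $\ell$-subsets of the intersection.

## Small Memory DBSCAN

Algorithm 1 decides density by bucket counts, as Esfandiari, Mirrokni, and Zhong (2021) do. Neither the table of counts nor the graph is stored.

**Algorithm 1** Small Memory DBSCAN

1. **Inputs:** $X,\lambda,\gamma$, width $w$.
2. Split $[0,1]^D$ into closed cells of side $\varepsilon=1/\lceil\sqrt D\,(4C_0/\gamma)^{1/\beta}\rceil$. Define $\hat f(Q)=|X\cap Q|/(n\varepsilon^D)$.
3. Call a cell $Q$ *core* if $\hat f(Q)\ge\lambda-\gamma/2$, and *high* if $\hat f(Q)\ge\lambda+\gamma/2$.
4. Define $G$ on all cells by joining distinct core cells that intersect. Lists have length $3^D$. The key of $Q$ is $(-|X\cap Q|,Q)$, ordered lexicographically.
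5. Run Algorithm 4 on $G$. Answer each round by one pass that counts the points in the queried cells and in the cells touching them.
6. Output only the components whose label is a high cell, and count them.

## Connected Components in Almost Linear Time and Small Space

Throughout this section $N$ is sufficiently large. For a large absolute constant $c_0$, set
$$\ell=\lceil c_0\log N\rceil,\quad s=\lceil(\log N)^{1/3}\rceil,\quad a=2^s,\quad b=a^s,\quad k_j=\ell a^j,$$
$$h=(3\ell)^{s+1},\quad R=8\ell a(2h+1),\quad \tau=\ell Rk_s,\quad F=8s\ell^5aR .$$
We have $\log F=O(s\log\log N)$ and $\log b=s^2$, so $R\le F\le\sqrt b\le N$.

"With high probability" (w.h.p.) means with failure probability at most $N^{-c}$, where $c$ can be made as large as needed by increasing $c_0$. The symbol $\Lambda$ stands for a quantity of the form $2^{O(s^2\log\log N)}$.

### Robust Networks

**Definition 6.** A network $W$ is *robust* if $W(A,C\setminus A)\ge1/4$ for every class $C$ and every nonempty $A\subsetneq C$. A class is *large* if it has at least $k_s$ states, and *small* otherwise. A *sampler* for $W$ takes $u$ and returns an independent draw from $W(u,\cdot)$.

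The input graph defines a network $W_0$ on the $N$ states $(v,i)$ with $i\in[d(v)]$. From $(v,i)$, with probability $1/2$ keep $v$, and otherwise move to a uniform entry of its list. Then choose a uniform index at the resulting vertex.

**Lemma 7.** $W_0$ is a robust network whose classes correspond to the components of the graph. Its sampler makes at most one query.

*Proof.* Between states of adjacent vertices $v\ne v'$, the weight is $1/(2d(v)d(v'))$. Between states of the same vertex $v$, it is a constant that is at least $1/(2d(v))$. So $W_0$ is symmetric.

A cut separating $t$ states of $v$ from its other states, where $0<t<d(v)$, has weight at least $t(d(v)-t)/(2d(v))\ge1/4$. Any other cut of a component separates two adjacent vertices and has weight at least $1/2$. □

Now fix a robust network $W$ on at most $N$ states. Let $H$ be the random undirected graph containing each pair $\{u,v\}$ independently with probability $1-e^{-\ell W(u,v)}$.

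**Lemma 8.** W.h.p., the components of $H$ are the classes of $W$, and all degrees in $H$ are at most $3\ell$.

*Proof.* Fix a class and an integer $t\ge1$. By Fact 4, at most $N^{2(t+1)}$ of its cuts have weight in $[t/4,(t+1)/4)$. Each contains no edge of $H$ with probability at most $e^{-\ell t/4}$. Summing over $t$ and over the classes proves the first claim. Each degree is dominated by a Poisson$(\ell)$ variable, which exceeds $3\ell$ with probability at most $e^{-\ell}$. □

We can explore $H$ using only the sampler. To *open* a state $u$, draw a Poisson$(\ell)$ number of samples from $W(u,\cdot)$. Record the edge $\{u,v\}$ for every sampled $v\ne u$ that has not been opened. Edges between $u$ and previously opened states are already determined.

The numbers of samples equal to the different $v$ are independent Poisson$(\ell W(u,v))$ variables. Since $W$ is symmetric, the law of an edge does not depend on which end is opened first. So any adaptive sequence of openings reveals neighborhoods with exactly the law of $H$.

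### The Jump Chain

Let $\Gamma_j(u)$ list the first $k_j$ states in the BFS order of $H$ from $u$, with neighbors taken in order of their names. If the component is smaller, the list is the whole component. Computing it opens at most $k_j$ states. Call $u,v$ *mutual at scale $j$* if $v\in\Gamma_{j+1}(u)$ and $u\in\Gamma_{j+1}(v)$.

**Algorithm 2** One Jump

1. **Inputs:** a state $u$, a sampler for $W$.
2. Choose scale $j\in\{0,\dots,s-1\}$ with probability $a^{-j}/2$. With the remaining probability, return $u$.
3. Start a fresh copy of $H$ and compute $\Gamma_{j+1}(u)$.
4. Choose $r\in[k_{j+1}]$ uniformly. If the list has no $r$-th entry, return $u$. Otherwise let $v$ be that entry.
5. Compute $\Gamma_{j+1}(v)$ in the same copy of $H$. Return $v$ if this list contains $u$, and return $u$ otherwise.

The copy of $H$ is discarded after the jump. The transition matrix $J$ of Algorithm 2 satisfies, for $u\ne v$,
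$$J(u,v)=\frac1{2\ell a}\sum_{j=0}^{s-1}a^{-2j}\Pr_H[u,v\text{ are mutual at scale }j].\tag{1}$$
Hence $J$ is a network, and it never leaves a class of $W$.

Let $U'$ be a random set as in Fact 5. For the analysis only, we define sets $M_0,\dots,M_s$, independent of each other and of $H$. For $j<s$, the set $M_j$ contains each state independently with probability $a^{-j}$, so $M_0$ contains every state. We put $M_s=U'$.

The multigraph $H^*$ has, for each $j<s$, an edge between any two states of $M_j$ that are mutual at scale $j$. By (1), for every fixed function $g$,
$$\mathcal E_J(g)=\frac1{2\ell a}\,\mathbb E\sum_{\{u,v\}\in H^*}(g(u)-g(v))^2.\tag{2}$$
Neither $J$ nor $H^*$ depends on $U'$.

Let $\mathcal G$ be the event that the conclusion of Lemma 8 holds and that, for all $u$ and $1\le j\le s$, the list $\Gamma_j(u)$ meets $M_j$ whenever it has full length $k_j$. By Fact 5, the bound $(1-a^{-j})^{k_j}\le e^{-\ell}$, and a union bound, $\mathcal G$ holds w.h.p.

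**Lemma 9.** On $\mathcal G$, every edge of $H$ is an edge of $H^*$, and every state of a large class is within $h$ hops of $U'$ in $H^*$.

*Proof.* Since $3\ell+1\le k_1$, neighbors in $H$ are mutual at scale 0. This proves the first claim.

Fix a large class. It meets every $M_j$. Let $d_H$ be the distance in $H$, let $\mathrm{hop}$ be the distance in $H^*$, and put $\rho_j(x)=d_H(x,M_j)$. For $j\ge1$, the set $\{y:d_H(x,y)<\rho_j(x)\}$ is an initial segment of the BFS order from $x$, and it misses $M_j$. On $\mathcal G$ it therefore has fewer than $k_j$ states, so
$$d_H(x,y)<\rho_j(x)\ \Longrightarrow\ y\in\Gamma_j(x).\tag{3}$$

We prove two statements for $j=0,\dots,s$.

- $(A_j)$ If $d_H(x,y)\le\max\{1,\rho_j(x)/10\}$, then $\mathrm{hop}(x,y)\le(3\ell)^j$.
- $(B_j)$ If $p$ is a state of $M_j$ nearest to $x$ in $H$, then $\mathrm{hop}(x,p)\le\ell(3\ell)^j$.

Since $\rho_0=0$, statement $(A_0)$ follows from the first claim.

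*$(A_j)$ implies $(B_j)$.* Follow a shortest path in $H$ from $x$ to $p$. At a point with remaining distance $\rho\ge1$, the value of $\rho_j$ is exactly $\rho$. By $(A_j)$ we can advance $\max\{1,\lfloor\rho/10\rfloor\}\ge\rho/20$ edges using at most $(3\ell)^j$ hops. We reach $p$ after at most $20\ln N+1\le\ell$ advances.

*$(A_j)$ and $(B_j)$ imply $(A_{j+1})$ for $j<s$.* Let $r=d_H(x,y)$. We may assume $r\ge2$, so that $\rho_{j+1}(x)\ge10r$.

Suppose first that $\rho_j(x)\ge2r$. Then $\rho_j\ge r$ along a shortest path from $x$ to $y$, and at most 20 applications of $(A_j)$ cover this path.

Otherwise, let $p$ and $q$ be states of $M_j$ nearest to $x$ and $y$. Then $d_H(x,p)<2r$ and $d_H(y,q)<3r$. It follows that
$$d_H(p,q)<6r,\qquad \rho_{j+1}(p)>8r,\qquad \rho_{j+1}(q)>6r.$$
By (3), $p$ and $q$ are equal or mutual at scale $j$. By $(B_j)$,
$$\mathrm{hop}(x,y)\le2\ell(3\ell)^j+1\le(3\ell)^{j+1}.$$

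Statement $(B_s)$ now gives the second claim. □

**Lemma 10.** W.h.p. over $U'$, every large class $C$ meets $U'$ and satisfies:

1. $\mathrm{cond}_J(\{x\},U'\cap C)\ge2/R$ for every $x\in C\setminus U'$;
2. $\mathrm{cond}_J(A,B)\ge2/R$ for all disjoint nonempty $A,B\subseteq C$ with $A\cup B\supseteq U'\cap C$.

*Proof.* By Markov's inequality, w.h.p. $\Pr[\mathcal G\mid U']\ge1/2$. Fix such a $U'$. It meets every large class.

On $\mathcal G$, in both parts the two sets are joined by a path of at most $2h+1$ edges in $H^*$. For part 1 this is Lemma 9. For part 2, take a path in $H$ from $A$ to $B$. Each of its states is within $h$ hops of $A$ or of $B$. Hence some edge of the path has one end within $h$ hops of $A$ and the other within $h$ hops of $B$.

Let $g$ equal 1 on one set and 0 on the other. By Cauchy–Schwarz along the short path, the sum in (2) is at least $1/(2h+1)$ on $\mathcal G$. Thus $\mathcal E_J(g)\ge1/(4\ell a(2h+1))=2/R$. □

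### Shrinking a Network

Let $U''$ be an independent copy of $U'$, and put $U=U'\cup U''$. An *excursion* from $u\in U$ runs $J$ until its first visit to $U$ after time 0, and that state is its result. If there is no such visit within $\tau$ steps, the excursion is *cut off* and its result is $u$.

Let $T(u,v)$ be the probability of result $v$. For $u\ne v$, this is a sum over paths of length at most $\tau$ whose interior avoids $U$. Reversing these paths shows that $T$ is symmetric.

**Lemma 11.** W.h.p. over $U$, every large class $C$ meets $U$ and satisfies:

1. $T(A,B)\ge1/R$ for every partition of $U\cap C$ into nonempty sets $A,B$;
2. $\sum_{u\in U\cap C}\Pr[\text{the excursion from }u\text{ visits }x]\ge1/R$ for every $x\in C$, where the start counts as visited.

*Proof.* Fix $U'$ as in Lemma 10. Run $J$ from any state of a large class, and let $x_1,\dots,x_\tau$ be its next $\tau$ states. By Fact 3 and Lemma 10, from each $y\notin U'$ in that class the chain reaches $U'$ before returning to $y$ with probability at least $2/R$. So, except with probability $Ne^{-2\ell}$, no state occurs more than $\ell R$ times in this sequence before $U'$ is reached.

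In that case the sequence either meets $U'$ or contains at least $\tau/(\ell R)=\ell b$ distinct states. The sequence is independent of $U''$. By Fact 5, it misses $U$ with probability at most $Ne^{-2\ell}+e^{-\lfloor\ell/3\rfloor}$. Now apply Markov's inequality over $U''$ and a union bound over starting states. W.h.p., every excursion in a large class is cut off with probability at most $N^{-3}$.

Without the cutoff, Fact 3 identifies the quantity in part 1 with $\mathrm{cond}_J(A,B)$. For $x\notin U$, it identifies the quantity in part 2 with $\mathrm{cond}_J(U\cap C,\{x\})$. Both are at least $2/R$ by Lemma 10. The cutoff removes at most $N\cdot N^{-3}\le1/R$. For $x\in U$, part 2 is immediate. □

We restore robustness by making copies. The network $W'$ has states $(u,\alpha)$, where $u\in U$ lies in a large class and $\alpha\in[R]$. Its weights are
$$W'\big((u,\alpha),(v,\alpha')\big)=\frac{T(u,v)+\mathbf 1[u=v]}{2R}.$$

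**Corollary 12.** W.h.p., $W'$ is a robust network whose classes are the sets $(U\cap C)\times[R]$, one for each large class $C$ of $W$.

*Proof.* The matrix is symmetric and stochastic, and it has no weight between different sets of this form. Consider a cut of one such set. If it separates two copies of some $u$, its weight is at least $(R-1)/(2R)\ge1/4$. Otherwise it comes from a partition $A,B$ of $U\cap C$, and its weight is $R^2\,T(A,B)/(2R)\ge1/2$. □

### The Recursion

Starting from $W_0$, define $W_{i+1}=W_i'$, using an independent set $U_i=U_i'\cup U_i''$ at each level. Each of $U_i'$ and $U_i''$ is given by a random polynomial of degree less than $\ell$ over a binary field with $N^{O(1)}$ elements, and takes $O(\log^2N)$ bits to store. All other random choices use fresh bits.

Put $n_i=N(F/b)^i$. Given the width $w\in[N]$, let $i^*$ be the first $i$ with $n_i\le wb$. Since $F\le\sqrt b$, we have $i^*\le2s$. Also $n_i\ge w$ for all $i\le i^*$.

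The *names* of level 0 are the states of $W_0$. The names of level $i+1$ are the pairs $(u,\alpha)$, where $u\in U_i$ is a name of level $i$ and $\alpha\in[R]$. We call $u$ the parent of $(u,\alpha)$. Names have $O(\log N)$ bits, and they can be enumerated recursively without queries. By Fact 5, w.h.p. each level $i\le i^*$ has at most $n_i\le N$ names.

A name is a state of $W_i$ exactly when each of its proper ancestors lies in a large class of its own level. To *inspect* a state $v$, we compute $\Gamma_s(v)$ in a fresh copy of $H$. A full list certifies that the class is large. Otherwise, by Lemma 8, w.h.p. the list is the whole class. We test whether a name is a state by inspecting its proper ancestors from level 0 upward, stopping at the first small class.

**Algorithm 3** Sampling and Expanding

1. **Input:** a state $(u,\alpha)$ of $W_{i+1}$.
2. $\mathrm{Sample}_{i+1}$: with probability $1/2$ let $v=u$, and otherwise let $v$ be the result of an excursion from $u$, run with $\mathrm{Sample}_i$. Return $(v,\alpha')$ for a uniform $\alpha'\in[R]$.
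3. $\mathrm{Expand}_{i+1}$: run $\ell$ excursions from $u$, calling $\mathrm{Expand}_i$ on each state as it is visited.

Here $\mathrm{Sample}_0$ is the sampler of Lemma 7, and $\mathrm{Expand}_0$ reports the underlying vertex and its key.

To *publish* a class, we expand all its states and record the smallest key reported. We write this key as a new label. Then we expand all the states again and write each reported vertex with that label.

**Algorithm 4** Connected Components

1. **Inputs:** a graph of size $N$, width $w$.
2. For each $i<i^*$ and each name $v$ of level $i$, run the following task. If $v$ is a state, inspect it. If its class is small and $v$ is the smallest name in it, publish the class.
3. Store the names of level $i^*$. For each one, run a task that tests whether it is a state and, if so, merges it with a Poisson$(\ell)$ number of samples from $W_{i^*}$ in a union–find structure.
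4. Publish the resulting sets of states. Each of the two phases of publishing uses one task per state.
5. Within each level and phase, run the tasks in batches of $w$. In one round, every unfinished task of the batch makes its next query.

**Theorem 13.** Let $w\in[N]$. On any undirected graph of size $N$, Algorithm 4 uses time $\Lambda N$, memory $\Lambda w$ bits, and $\Lambda N/w$ rounds of width $w$, where $\Lambda=2^{O((\log N)^{2/3}\log\log N)}$. With probability at least $1-1/N$, it announces the label of each component exactly once, writes every vertex with its label at least once, and writes nothing else.

*Proof.* We abort the run in three cases: some level $i$ has more than $n_i$ names, a Poisson draw exceeds $3\ell$, or an excursion makes more than $\tau a^{-j}$ jumps of some scale $j$. The scales are drawn independently, and $\tau$ draws contain $\tau a^{-j}/2\ge\ell$ of scale $j$ in expectation. So each individual check passes w.h.p.

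*Cost of a call.* A jump of scale $j$ opens at most $2k_{j+1}$ states. Hence an excursion calls the sampler of the level below at most
$$\sum_{j<s}\tau a^{-j}\cdot2k_{j+1}\cdot3\ell=6s\ell^2a\tau$$
times. A call of $\mathrm{Sample}_{i+1}$ or $\mathrm{Expand}_{i+1}$ therefore makes at most
$$\ell(6s\ell^2a\tau+\tau+1)\le8s\ell^3a\tau=Fb$$
calls at level $i$. Its other work takes time $\tilde O(Fb)$. By induction, a call at level $i$ makes at most
$$(Fb)^i=F^{2i}\,\frac N{n_i}\le F^{4s}\,\frac N{n_i}$$
queries. Its time obeys the same bound up to a polylogarithmic factor.

*Total cost.* A task at level $i$ makes $O(s\ell k_s)$ calls at levels at most $i$, so it costs at most $\Lambda N/n_i$. There are $O(n_i)$ such tasks, and they form $O(n_i/w)$ batches because $n_i\ge w$. Summing over at most $2s+1$ levels gives the bounds on time and rounds. Enumerating the names adds $\tilde O(N)$ time.

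*Memory.* A task has $O(s)$ recursive calls active at once. Each stores counters and at most one partly explored copy of $H$, which consists of $O(\ell k_s)$ names. Steps 3 and 4 store another $O(wb)$ names and keys. The total is at most $\Lambda w$ bits.

*Correctness.* Condition on the sets $U_i$ satisfying Lemma 11 and Corollary 12 at every level. Each component of the graph then corresponds to one class at each level, until that class is small or level $i^*$ is reached.

W.h.p. all inspections are correct. Step 3 joins each pair $u,v$ independently with probability $1-e^{-2\ell W_{i^*}(u,v)}$, so by Lemma 8 it w.h.p. finds the classes of level $i^*$. Thus each component is published exactly once.

An expansion never leaves its component, so it remains to show that it covers the component. Let $C$ be a large class of $W_i$, and suppose that every state of $(U_i\cap C)\times[R]$ is expanded. The first expansions of these states use independent randomness and run $\ell R$ excursions from each $u\in U_i\cap C$. By Lemma 11, a given $x\in C$ is missed with probability at most $e^{-\ell}$. By downward induction on the level, w.h.p. each phase of publishing reports every vertex of the component.

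A run involves at most $\Lambda N\le N^2$ of the events above, so a union bound applies. Finally, implementing each random choice to $O(\log N)$ bits of precision changes the law of the run by at most $N^{-2}$ in total variation. □

For ordinary adjacency arrays, take $d(v)=\deg(v)+1$ and $w=1$. By comparing the labels written for two given vertices, we decide whether they are connected in time $(|V|+|E|)^{1+o(1)}$ and space $|V|^{o(1)}$.

## Density Level Set Estimation

We return to Algorithm 1, whose graph has size $N=3^D\varepsilon^{-D}=\Theta(\gamma^{-D/\beta})$. It writes each cluster as a list of labelled cells, in no particular order and possibly with repetitions.

**Theorem 14.** Under Assumption 1, there are a constant $c_1$ and a function $\Lambda=2^{O((\log N)^{2/3}\log\log N)}$ with the following property. Let $n=\lceil c_1\gamma^{-2-D/\beta}\log(1/\gamma)\rceil$ and $\Lambda\le S\le N$. For a suitable width, Algorithm 1 uses at most $S$ bits and $\Lambda N/S$ passes. With probability $1-o(1)$ as $\gamma\to0$, it outputs a γ-accurate clustering at level $\lambda$ and the number of its clusters.

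*Proof.* Let $\Lambda_0$ be the factor in Theorem 13, enlarged to cover the $3^D$ counters needed for each query. Take $w=\lfloor S/\Lambda_0\rfloor$ and $\Lambda=2\Lambda_0^2$. Every pass reads the same sample, so all answers describe the same graph. The resource bounds follow from Theorem 13.

Assumption 1 bounds $f$ by a constant, and $f$ varies by at most $\gamma/4$ on each cell. By Bernstein's inequality and a union bound over the cells, with probability $1-o(1)$,
$$|\hat f(Q)-f(x)|\le\gamma/2\qquad\text{for every cell }Q\text{ and every }x\in Q.$$

The reported clusters are components of the union of the core cells. They are therefore disjoint, connected, and contained in $L_f(\lambda-\gamma)$. A label is a cell of largest count in its component, so a component is reported exactly when it contains a high cell.

Every cell meeting $L_f(\lambda)$ is core. Hence each component of $L_f(\lambda)$ lies in one component of the union of the core cells. If it meets $L_f(\lambda+\gamma)$, then it meets a high cell, so that component is reported.

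Finally, there are no false clusters. Every high cell lies in $L_f(\lambda)$, so every reported cluster meets, and hence contains, a component of $L_f(\lambda)$. □

A regularity condition of the kind used by Jiang (2017) turns this into a Hausdorff guarantee.

**Corollary 15.** Suppose in addition that $L_f(\lambda)$ is nonempty and that, for constants $C_1,r_c>0$:

1. its components are more than $2r_c$ apart, and each contains a point where $f>\lambda$;
2. $\lambda-f(x)\ge C_1\min\{d(x,L_f(\lambda)),r_c\}^\beta$ for all $x\in[0,1]^D\setminus L_f(\lambda)$.

Then, with probability $1-o(1)$, there is a bijection $C\mapsto\hat C$ between the components of $L_f(\lambda)$ and the reported clusters, and
$$d_{Haus}(C,\hat C)\le(\gamma/C_1)^{1/\beta}=O\big((\log n/n)^{1/(2\beta+D)}\big).$$

*Proof.* There are finitely many components. For small $\gamma$, each meets $L_f(\lambda+\gamma)$, and $r=(\gamma/C_1)^{1/\beta}$ is less than $r_c$. By condition 2, $L_f(\lambda-\gamma)$ is covered by the closed $r$-neighborhoods of the components, which are disjoint. A reported cluster is connected, so it lies in one of these neighborhoods. By Definition 2 it contains the corresponding component, and every component is contained in a reported cluster. □

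## Lower Bound

The lower bound allows arbitrary computation. The algorithm may also know its position in the stream and read a random string for free.

**Theorem 16.** Let $\lambda=1$ and let $\gamma$ be sufficiently small. Consider a $P$-pass algorithm with $S$ bits of memory on $n$ samples. Suppose that, for every $f$ satisfying Assumption 1, with probability at least $2/3$ it ends by returning the number of clusters of some γ-accurate clustering. Then
$$n=\Omega(\gamma^{-2-D/\beta})\qquad\text{and}\qquad nP(S+\log n)=\Omega\!\left(\frac{\gamma^{-2-2D/\beta}}{\log^2(1/\gamma)}\right).$$

*Proof.* *The densities.* Let $f_0(x)=1+2\gamma\max\{-1,\min\{1,6x_1-3\}\}$ and $\sigma=(16\gamma/C_0)^{1/\beta}$. Place $\nu=\Theta(\sigma^{-D})$ disjoint cubes of side $5\sigma$ in the region $x_1\le1/3$. In cube $c$, choose two disjoint balls of radius $\sigma$ with centers $p_c$ and $q_c$. Define
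$$f_c(x)=f_0(x)+4\gamma\Big(1-\frac{\|x-p_c\|_2}\sigma\Big)_+-4\gamma\Big(1-\frac{\|x-q_c\|_2}\sigma\Big)_+ .$$
These are densities. The perturbation has Hölder constant at most $8\gamma/\sigma^\beta=C_0/2$, so for small $\gamma$ they all satisfy Assumption 1. By the bounds after Definition 2, the answer must be 1 for $f_0$ and 2 for each $f_c$.

Put $u_c=f_c/f_0-1$. Then $|u_c|\le8\gamma$, $\int f_0u_c=0$, and $\chi:=\int f_0u_c^2=\Theta(\gamma^{2+D/\beta})$. The KL divergence of $f_c^{\otimes n}$ from $f_0^{\otimes n}$ is at most $n\chi$. Pinsker's inequality gives $n\chi\ge2/9$, which is the first claim.

*A protocol.* Consider the prior that picks $f_0$ with probability $1/2$ and a uniform $f_c$ otherwise. Fix the random string so that the error under this prior is at most $1/3$.

Let $t=\lceil10\log\nu\rceil$ and $n'=c_2/(t^2\chi)$, for a small constant $c_2$. Then $n'\le n$. Let $m=\lceil2n/n'\rceil\le3n/n'$. It suffices to prove
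$$mP(S+\log n)=\Omega(\nu),$$
so we may assume $m\le\nu$.

Give each of $m$ players an independent sequence of Poisson$(n')$ many samples. With probability $1-o(1)$ they hold at least $n$ samples in total. They simulate the algorithm on the first $n$, passing along its memory and a position counter. Their transcript $\Pi$, including whether the answer is 1, has $O(mP(S+\log n))$ bits.

Let $X_{ic}$ be the set of points of player $i$ in cube $c$. Under $f_0$, these sets are independent. All expectations and information quantities below are under $f_0$, in natural units.

*Bounded likelihood ratios.* The likelihood ratio of player $i$'s input under $f_c$ is $Z_{ic}=\prod_{x\in X_{ic}}(1+u_c(x))$. Since $t\gamma\to0$, Taylor's formula gives
$$\mathbb EZ_{ic}^{\pm t}=\exp\Big(n'\!\int f_0\big((1+u_c)^{\pm t}-1\big)\Big)\le e^{O(n't^2\chi)}\le2 .$$
Clipping $Z_{ic}$ to $[2/3,3/2]$ therefore changes it by at most $5(2/3)^t\le\nu^{-2}$ in $L^1$.

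Let $\tilde Z_{ic}\in[1/2,2]$ be the clipped ratio, rescaled to have mean 1. Using it for all players changes the input law under $f_c$ by $O(m\nu^{-2})=o(1)$ in total variation. Let $\pi_c$ be the resulting law of $\Pi$, and let $\pi_0$ be its law under $f_0$. The total variation distance between $\pi_0$ and $\pi_c$, averaged over $c$, is at least $1/3-o(1)$. By Pinsker's and Jensen's inequalities,
$$\sum_c\mathrm{KL}(\pi_0\|\pi_c)=\Omega(\nu).\tag{4}$$

*Information.* The inputs producing a given transcript form a product set over the players. Hence
$$\frac{\pi_c(\Pi)}{\pi_0(\Pi)}=\prod_iY_{ic},\qquad Y_{ic}=\mathbb E[\tilde Z_{ic}\mid\Pi]\in[1/2,2].$$
On this interval, $-\ln y\le1-y+2(y-1)^2$. Also $\mathbb EY_{ic}=1$. Since $\tilde Z_{ic}$ is a function of $X_{ic}$ with values in an interval of length $3/2$, Pinsker's inequality gives $\mathbb E(Y_{ic}-1)^2\le\frac98I(X_{ic};\Pi)$. Therefore
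$$\sum_c\mathrm{KL}(\pi_0\|\pi_c)\le\frac94\sum_{i,c}I(X_{ic};\Pi)\le\frac94I\big((X_{ic})_{i,c};\Pi\big)=O\big(mP(S+\log n)\big),$$
where the second inequality uses the independence of the $X_{ic}$. Comparing with (4) finishes the proof. □

At the sample size of Theorem 14, this gives $PS=\tilde\Omega(\gamma^{-D/\beta})=\tilde\Omega(n^{D/(2\beta+D)})$. Algorithm 1 matches it up to a factor $n^{o(1)}$.

## Conclusion

For Hölder densities with $\beta\le1$ in fixed dimension, connecting the dense buckets costs almost no more passes than finding them, even with subpolynomial memory. The reason is that undirected connectivity can be solved in almost linear time and subpolynomial space at once.

Two questions remain open. The first is whether $\Lambda$ can be made polylogarithmic. The second is whether the same total number of reads suffices in a single pass over fresh samples. Our lower bound covers that setting, but our algorithm does not, because a bucket near the threshold could change status between rounds.
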